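# ERROR GROWTH IN THE RECURSIVE CONSTRUCTION OF FREDHOLM CONVOLUTION MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Deng, and Xu construct the Legendre matrix of a Fredholm convolution operator, with kernel degree $M$ and interval ratio $r$, by running a four-term recurrence in two directions, each where its multipliers are at most one. We show that this algorithm admits no error bound that is polynomial in $M$ and $r$. For all large $r$ and $M\ge r^4$, a single rounding error can be amplified by $e^{r/700}$, even for a cosine kernel. The cause is a parametric resonance along the staircase that separates the two sweeps. We also bound the amplification from above for all $r\ge2$. If $r\ge CM^{1/4}$ and the staircase may be placed anywhere the multiplier test allows, the worst amplification lies between $\exp(0.19(M/r)^{2/3})$ and $\exp(0.21(M/r)^{2/3})$, up to powers of $M$. The lower bounds are asymptotic and require $r$ to grow with $M$.

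## 1. Introduction

Spectral methods for convolution rest on a matrix that represents the operator in a polynomial basis. This matrix is usually filled in by a recurrence among its entries, so its accuracy depends on how the recurrence transports rounding errors. This paper asks how strong a stability theorem can hold for the algorithm of Liu, Deng, and Xu [7] for operators of Fredholm type.

Let $f_M$ be a polynomial of degree at most $M$ on $[-(r+1),r+1]$, and let $P_n$ be the Legendre polynomials. The convolution matrix $R$ is defined by
$$\int_{-1}^1 f_M(x-t)P_n(t)\,\mathrm dt=\sum_{m=0}^M R_{m,n}P_m\Big(\frac xr\Big),\qquad x\in[-r,r].$$
It is shown in [7] that $R_{m,n}=0$ for $m+n>M$ and that, for $m,n\ge1$,
$$R_{m,n+1}=R_{m,n-1}+r(2n+1)\Big(\frac{R_{m-1,n}}{2m-1}-\frac{R_{m+1,n}}{2m+3}\Big),\tag{1.1a}$$
$$R_{m-1,n}=\frac{2m-1}{2m+3}R_{m+1,n}+\frac{2m-1}{r(2n+1)}\big(R_{m,n+1}-R_{m,n-1}\big).\tag{1.1b}$$
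For $r\ge1$ the algorithm starts from columns $0$ and $1$. It fills the part $m\ge rn$ of the triangle $m+n\le M$ rightward by (1.1a), and then the rest upward by (1.1b).

We describe such a partition by its *borderline* $\beta$, a sequence of integers $\beta_2<\beta_3<\cdots$. The entry $(m,n)$ is computed rightward if $m\ge\beta_n$ and upward otherwise. The stability test of [7] asks that every multiplier in use have modulus at most one. This is equivalent to
$$\big|\beta_n-\tfrac12-rn\big|\le r/2,\qquad n\ge2.\tag{1.2}$$
We call $\beta$ *admissible* if (1.2) holds. We call it *straight* if, in addition, $|\beta_n-rn-b|\le1$ for some $b$ and all $n$. The borderline of [7], $\beta_n=\lceil rn\rceil$, is straight.

Suppose that a *local error* is added to each entry of the triangle when it is formed. The errors $\Delta_{m,n}$ in the computed matrix are linear in the local errors, with coefficients independent of the kernel. The *growth factor* $G(M,r,\beta)\ge1$ is the largest modulus of these coefficients. For local errors bounded by $u$, the worst entrywise error thus lies between $uG$ and $(M+1)^2uG$.

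Unless stated otherwise, $M\ge2$ and $r\ge2$, and $c,C$ denote positive absolute constants that may change from line to line. Our main result (Theorem 4.1) is that every straight borderline has
$$G\ge r^{-C}\exp\big(c\min\{r,\,M^{2/3}r^{-5/3}\}\big).\tag{1.3}$$
At $r=M^{1/4}$ the growth is therefore at least $\exp(cM^{1/4})$ for large $M$. It can be produced by one relative error in the matrix of a cosine kernel (Theorem 4.2). In the other direction, every admissible borderline has $G\le M^C\exp(\frac12(M/r)^{2/3})$ (Theorem 2.4). For $r\ge CM^{1/4}$ we determine the worst case over admissible borderlines almost exactly (Theorem 4.3):
$$M^{-C}e^{0.19(M/r)^{2/3}}\le\max_{\beta\ \mathrm{admissible}}G(M,r,\beta)\le M^{C}e^{0.21(M/r)^{2/3}}.\tag{1.4}$$

The Volterra analogue of (1.1) is due to Hale and Townsend [5], who observed that a single sweep is unstable. Xu and Loureiro [13] combine two sweeps and justify them by the size of the multipliers, as is done in [7]. Recurrences are also the basis of the recent methods in [1]. The stability statements in [7, 13] rest on the multiplier test and on experiments, and we know of no earlier rigorous estimate of $G$. Rigorous analyses of other recurrences can be found in [8].

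The closest precedents for our mechanism are Skeel's observation that varying the step size destabilizes the leapfrog method [12] and the nonautonomous examples in [6]. In our setting the coefficients vary monotonically, and the periodic forcing comes from rounding the line $m=rn$ to the lattice.

Section 2 rewrites the error equation as a leapfrog scheme and proves the general upper bound. Section 3 gives a criterion for resonant growth. Section 4 applies it to obtain the lower bounds, and section 5 concludes.

## 2. Bounding the error growth

For $k,\ell\ge1$, let $\xi_{k,\ell}$ be the $\ell$th positive zero of the Bessel function $J_{k-1/2}$. Let $-a_\ell$ be the $\ell$th zero of the Airy function $\mathrm{Ai}$. We first collect the known facts about these zeros that we need.

**Lemma 2.1.** *The zero $\xi_{k,\ell}$ increases strictly with $k$, and $\xi_{1,\ell}=\ell\pi$. With $\nu=k-\frac12$,*
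$$0<\xi_{k,\ell}-\nu-a_\ell(\nu/2)^{1/3}<\tfrac3{20}a_\ell^2(2/\nu)^{1/3}.\tag{2.1}$$
*Moreover, $a_\ell\sim(3\pi\ell/2)^{2/3}$ and*
$$\begin{gathered}a_1=2.33810\ldots,\quad a_2=4.08794\ldots,\quad a_{20}=20.53\ldots,\\ a_{21}=21.22\ldots,\quad a_{95}=58.41\ldots,\quad a_{96}=58.82\ldots.\end{gathered}\tag{2.2}$$

*Proof.* Inequality (2.1) is the theorem of Qu and Wong [11]. For the rest see [9, §§9.9, 10.21]. The last four values follow from the expansion of $a_\ell$ given there, with the error bounds of [10]. ∎

Write $\Delta_{m,n}=(-1)^{\lfloor(m-n)/2\rfloor}(2m+1)T_{m,n}$. Where no local error is committed, both forms of (1.1) become
$$(2m+1)(T_{m,n+1}+T_{m,n-1})=r(2n+1)(T_{m-1,n}+T_{m+1,n}).\tag{2.3}$$
Let $A$ be the symmetric tridiagonal operator on $\ell^2(\mathbb N_0)$ with zero diagonal and $A_{n,n+1}=((2n+1)(2n+3))^{-1/2}$. Let $A_k$ be its compression to the vectors supported in $n\ge k$. We set
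$$v_m(n)=\sqrt{2n+1}\,T_{m,n},\qquad \mu_m=(m+\tfrac12)/r.$$

With the convention $\beta_1=0$, we call the rows $\beta_{k-1}<m\le\beta_k$ *block $k$*. For such $m$, the upward entries of row $m-1$ are those with $n\ge k$. Suppose that local errors occur only in upward entries of one row $m_1$. They affect no rightward entry and never leave the triangle. Hence $v_{m_1+1}=0$ and
$$v_{m-1}=2\mu_mA_kv_m-v_{m+1}\qquad\text{for }m\le m_1\text{ in block }k.\tag{2.4}$$
This is a leapfrog scheme whose domain gains one point at each *corner* $m=\beta_{k-1}$.

The spectrum of $A_k$ is classical [4]. We also need the change of eigenbasis at a corner, which is a Cauchy matrix.

**Lemma 2.2.** *For $k\ge1$, the vectors*
$$\phi_{k,\ell}(n)=\frac{\sqrt{2n+1}\,J_{n+1/2}(\xi_{k,\ell})}{\xi_{k,\ell}\,J_{k+1/2}(\xi_{k,\ell})},\qquad\tilde\phi_{k,\ell}(n)=(-1)^{n-k}\phi_{k,\ell}(n),\qquad n\ge k,$$
*form an orthonormal eigenbasis of $A_k$, with eigenvalues $1/\xi_{k,\ell}$ and $-1/\xi_{k,\ell}$. For $k\ge2$,*
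$$\langle\phi_{k-1,j},\phi_{k,\ell}\rangle=\frac1{\xi_{k,\ell}-\xi_{k-1,j}},\qquad\langle\phi_{k-1,j},\tilde\phi_{k,\ell}\rangle=\frac1{\xi_{k,\ell}+\xi_{k-1,j}}.\tag{2.5}$$
*In particular, $\xi_{k,\ell}\ge k-1+\ell\pi$.*

*Proof.* The operator $A_k$ is compact, and its kernel is trivial because the nonzero formal solutions of $A_k\phi=0$ are unbounded. If $A_k\phi=\phi/\xi$ with $\xi>0$, then $\phi(n)/\sqrt{2n+1}$ is a bounded solution of the Bessel recurrence that vanishes at $n=k-1$. It is therefore a multiple of $J_{n+1/2}(\xi)$, and $J_{k-1/2}(\xi)=0$. Conversely, each such zero gives an eigenvector. Alternating the signs gives the negative eigenvalues.

At such a zero, the recurrence telescopes to
$$\Big(\frac1\xi-\frac1s\Big)\sum_{n\ge k}(2n+1)J_{n+1/2}(\xi)J_{n+1/2}(s)=-J_{k+1/2}(\xi)J_{k-1/2}(s).$$
Letting $s\to\xi$ and using $J_{k-1/2}'(\xi)=-J_{k+1/2}(\xi)$ gives the normalization.

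Let $\mathbf e_n$ be the unit vectors. For $\phi$ supported in $n\ge k$ we have $A_{k-1}\phi=A_k\phi+A_{k-1,k}\,\phi(k)\mathbf e_{k-1}$. Pair this with $\phi_{k-1,j}$ and use $\phi_{k,\ell}(k)=\sqrt{2k+1}/\xi_{k,\ell}$. The last term becomes $1/(\xi_{k,\ell}\xi_{k-1,j})$, which gives (2.5). Taking $j=\ell$ shows that $\xi_{k,\ell}-\xi_{k-1,\ell}\ge1$. ∎

For $\beta_{k-1}\le m\le\beta_k$, condition (1.2) gives $\mu_m\le k+1$, and also $\mu_m\ge k-\frac32$ if $k\ge3$. Consequently
$$\xi_{k,\ell}-\mu_m\ge\ell.\tag{2.6}$$
We use the usual leapfrog energy [3],
$$\mathcal E(\mu;x,y)=\|x\|^2+\|y\|^2-2\mu\langle Ax,y\rangle,\qquad E_m=\mathcal E(\mu_m;v_m,v_{m+1}).$$

**Lemma 2.3.** *Let $x,y$ be supported in $n\ge k$, let $0<\mu<\xi_{k,1}$, and put $y'=2\mu A_kx-y$. Then*
$$\mathcal E(\mu;y',x)=\mathcal E(\mu;x,y)\ge(1-\mu/\xi_{k,1})(\|x\|^2+\|y\|^2),$$
*and for $s>0$,*
$$|\mathcal E(\mu-s;y',x)-\mathcal E(\mu;x,y)|\le\frac{s}{\xi_{k,1}-\mu}\,\mathcal E(\mu;x,y).$$

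*Proof.* Pairing $y'+y=2\mu A_kx$ with $y'-y$ gives the equality. Both inequalities follow from $2|\langle Ax,y\rangle|\le(\|x\|^2+\|y\|^2)/\xi_{k,1}$, applied to $(x,y)$ and to $(y',x)$. ∎

In block $k$ we therefore have
$$E_{m-1}-E_m=\frac2r\langle Av_{m-1},v_m\rangle,\qquad|E_{m-1}-E_m|\le\frac{E_m}{r(\xi_{k,1}-\mu_m)}.\tag{2.7}$$

**Theorem 2.4 (upper bound).** *For $r\ge2$ and every admissible borderline, $G\le M^C\exp(\frac12(M/r)^{2/3})$.*

*Proof.* We first show that the rightward sweep amplifies errors by at most $M^C$. By (2.3), the columns $y_n(m)=\sqrt{2m+1}\,T_{m,n}$ satisfy $y_{n+1}=2\sigma_nAy_n-y_{n-1}$ at rightward entries, where $\sigma_n=r(n+\frac12)$. Fix a rightward entry $(m_1,n_1)$ and define
$$p_{n_1}=0,\qquad p_{n_1-1}=\mathbf e_{m_1},\qquad p_{n-1}=2\sigma_nAp_n-p_{n+1}.$$
For $n=n_1-1-j$, the vector $p_n$ is supported in $|m-m_1|\le j$, and these are rightward entries of column $n+1$. So $\langle y_{n+1},p_n\rangle-\langle y_n,p_{n+1}\rangle$ is conserved. A local error in column $n_0\ge2$ thus gives $y_{n_1}(m_1)=\langle y_{n_0},p_{n_0-1}\rangle$.

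Apply Lemma 2.3 to $p$ with $k=m_1-j-1$, $\mu=\sigma_n$, and $s=r$. By (1.2), $\sigma_n\le m_1-rj$, so $\xi_{k,1}-\sigma_n\ge1+(r-1)j$. The energy of $p$ therefore stays below
$$(1+r)\prod_{j=1}^M(1+2/j)\le M^C,$$
where we used $r\le m_1\le M$. By Lemma 2.3 again, $\|p_{n_0-1}\|\le M^C$.

Errors in the two initial columns act as local errors in neighboring entries, with multipliers at most one. The same is true of rightward errors read by the upward sweep. It therefore remains to treat (2.4). By (2.1) and (2.6),
$$\xi_{k,1}-\mu_m\ge\max\{1,\,a_1(\mu_m/2)^{1/3}-4\}.$$
The $\mu_m$ have spacing $1/r$, so (2.7) bounds the increase of $\log E_m$ by
$$\int_0^{M/r+1}\frac{\mathrm d\mu}{\max\{1,\,a_1(\mu/2)^{1/3}-4\}}\le(M/r)^{2/3}+C.$$
Passing between $E_m^{1/2}$ and the entrywise errors costs a factor $M^C$. ∎

## 3. Relation to parametric resonance

The lowest mode of (2.4) is trapped within $O(k^{1/3})$ columns of the borderline, like a whispering gallery wave, and its period is of order $k^{1/3}$ rows. Within a block its frequency rises and it gains energy. At the corner the frequency drops back. The mode keeps the gain if its displacement is zero at that moment, and this can happen at every corner when half a period equals $r$. We now make this precise, taking into account the coupling to all the other modes.

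Equation (2.3) preserves the parity of $m+n$, so we consider a solution of (2.4) supported on one parity class. Then $\langle v_m,\tilde\phi_{k,\ell}\rangle=\pm\langle v_m,\phi_{k,\ell}\rangle$, with a sign that alternates in $m$ and is independent of $\ell$. Put $x_\ell^k(m)=\sqrt2\langle v_m,\phi_{k,\ell}\rangle$. For $\beta_{k-1}\le m\le\beta_k$ define the frequencies and amplitudes
$$\omega^k_\ell(m)=\arccos\frac{\mu_m}{\xi_{k,\ell}},\qquad z^k_\ell(m)=x^k_\ell(m)-e^{-\mathrm i\omega^k_\ell(m)}x^k_\ell(m+1).$$
We drop indices that are clear from the context. In a block, $x(m-1)=2\cos\omega(m)\,x(m)-x(m+1)$. With $z=z(m)$ and $\omega=\omega(m)$,
$$E_m=\sum_{\ell\ge1}|z_\ell|^2,\qquad x(m+1)=\frac{\operatorname{Im}z}{\sin\omega},\qquad x(m)=\frac{\operatorname{Im}(e^{\mathrm i\omega}z)}{\sin\omega}.\tag{3.1}$$

The relevant scales are
$$\varepsilon_k=\frac1{4a_1}\Big(\frac2k\Big)^{1/3},\qquad\Omega_k=4a_1^{3/2}\varepsilon_k,\qquad\rho_\ell=\sqrt{a_\ell/a_1}.$$
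They satisfy $1/(k\Omega_k^2)=2\varepsilon_k$ and $\Omega_k<15\varepsilon_k$.

In this section $o(\cdot)$ and $O(\cdot)$ refer to $k\to\infty$. They are uniform in $r\ge k^{1/3}$, the admissible borderline, and the solution. They may depend on fixed mode indices and on the window length $K$ introduced below. For fixed $\ell$, (2.1) gives
$$\begin{aligned}\xi_{k,\ell}-\mu_m&=\frac{\rho_\ell^2}{4\varepsilon_k}+\big(k-\tfrac12-\mu_m\big)+O(k^{-1/3}),\\ \omega^k_\ell(m)&=\rho_\ell\Omega_k\Big(1+\frac{2\varepsilon_k}{\rho_\ell^2}\big(k-\tfrac12-\mu_m\big)+O(k^{-2/3})\Big).\end{aligned}\tag{3.2}$$
For $\ell\ge2$, let $\kappa_\ell=4/(\rho_\ell^2-1)$ and $B_\ell z=\operatorname{Re}z+\mathrm i\rho_\ell^{-1}\operatorname{Im}z$. The sequence $(\kappa_\ell)$ is square summable, and each $B_\ell$ is a real-linear contraction.

**Lemma 3.1.** *Fix $j\ge1$. For $m$ in block $k$, with $\zeta=e^{\mathrm i\omega_j^k(m)}z_j^k(m)$,*
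$$z_j^k(m-1)=\zeta+\frac{\varepsilon_k}{r\rho_j^2}\big(\zeta-\bar\zeta+o(|\zeta|)\big).\tag{3.3}$$
*At the corner $m=\beta_{k-1}$ we have $z_j^{k-1}=z_j^k+O(\varepsilon_kE_m^{1/2})$ and*
$$z_1^{k-1}=z_1^k+\varepsilon_k\Big(\overline{z_1^k}-z_1^k+\sum_{\ell\ge2}\kappa_\ell B_\ell z^k_\ell+o(E_m^{1/2})\Big).\tag{3.4}$$

*Proof.* The recurrence for $x_j$ and (3.1) give
$$z_j(m-1)=\zeta+\frac{e^{-\mathrm i\omega_j(m)}-e^{-\mathrm i\omega_j(m-1)}}{\sin\omega_j(m)}\operatorname{Im}\zeta.$$
Since $\cos\omega_j(m)-\cos\omega_j(m-1)=1/(r\xi_{k,j})$, the fraction equals $\mathrm i(1+o(1))/(rk\rho_j^2\Omega_k^2)$. This is (3.3).

At the corner, let primes denote quantities of mode $j$ in block $k-1$. By (2.5),
$$z'=\sum_{\ell\ge1}\frac1{\xi_\ell-\xi'}\Big(z_\ell+\frac{e^{-\mathrm i\omega_\ell}-e^{-\mathrm i\omega'}}{\sin\omega_\ell}\operatorname{Im}z_\ell\Big)\pm\sum_{\ell\ge1}\frac{x_\ell(m)+e^{-\mathrm i\omega'}x_\ell(m+1)}{\xi_\ell+\xi'}.$$
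By (3.1), the second sum is at most $2E_m^{1/2}\big(\sum_\ell(\xi_\ell^2-\mu_m^2)^{-1}\big)^{1/2}$. For $\ell\le k$, (2.1) gives $\xi_\ell^2-\mu_m^2\ge ck^{4/3}\ell^{2/3}$. For $\ell>k$, (2.6) gives $\xi_\ell^2-\mu_m^2\ge\ell^2$. Hence the second sum is $O(k^{-1/2}E_m^{1/2})=o(\varepsilon_kE_m^{1/2})$.

In the first sum, $\xi_j-\xi'=1+O(k^{-2/3})$ by (2.1), so $\cos\omega'-\cos\omega_j=(1+o(1))/k$. The term $\ell=j$ is therefore
$$z_j-\varepsilon_k\rho_j^{-2}\big(z_j-\bar z_j+o(|z_j|)\big).$$
By (3.2), each fixed term $\ell\ne j$ equals
$$\frac{4\varepsilon_k}{\rho_\ell^2-\rho_j^2}\Big(\operatorname{Re}z_\ell+\mathrm i\frac{\rho_j}{\rho_\ell}\operatorname{Im}z_\ell+o(|z_\ell|)\Big).$$
For all $\ell>j$ we have $0<\omega'<\omega_\ell<\pi/2$, so the bracket in the first sum has modulus at most $3|z_\ell|$. By (2.1), $1/(\xi_\ell-\xi')=O(\varepsilon_k/a_\ell)$ uniformly in $\ell>j$. Since $\sum a_\ell^{-2}<\infty$, the Cauchy–Schwarz inequality and dominated convergence allow us to sum the expansions. ∎

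A mode can resonate with the lowest one when $\rho_\ell$ is an odd integer. We do not know whether this happens for any $\ell\ge2$, but we can bound its effect. Since $9a_1=21.04\ldots$ and $25a_1=58.45\ldots$, (2.2) excludes $\rho_\ell=3$ and $\rho_\ell=5$. Writing $\rho_\ell=2p+1$, we obtain
$$\sum_{\ell\ge2,\ \rho_\ell\text{ odd}}\kappa_\ell^2\le\sum_{p\ge3}\frac1{p^2(p+1)^2}=\frac{\pi^2}3-\frac{59}{18}<0.11^2.\tag{3.5}$$

The other modes will be averaged out over several blocks. Let $\eta\in(0,1)$ be a small absolute constant, to be fixed in Lemmas 3.2 and 3.3. Choose $L\ge2$ with $\sum_{\ell>L}\kappa_\ell^2\le\eta^2$. Put
$$\mathcal N=\{2\le\ell\le L:\rho_\ell\text{ is not an odd integer}\},\qquad d=\min_{\ell\in\mathcal N}\big|1-e^{\mathrm i\pi(\rho_\ell-1)}\big|>0,$$
and fix an integer
$$K\ge\max\{10^4,\ 4L/\eta^2,\ 8/(d\eta)\}.\tag{3.6}$$

The *window at $k$* consists of the blocks $k,k-1,\dots,k-K+1$, each followed by its corner. Its phases are
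$$\Theta_\ell(m)=\sum_{m<m'\le\beta_k}\omega_\ell(m'),\qquad\gamma_{t,\ell}=e^{\mathrm i\Theta_\ell(\beta_{k-t})},\quad1\le t\le K,$$
where each frequency is taken in the block containing $m'$. We call the window *resonant* if $r\ge k^{1/3}$ and there are signs $s_1,\dots,s_K$ such that
$$|\gamma_{t,1}-s_t|\le\eta\quad(1\le t\le K),\tag{3.7a}$$
$$\Big|\frac1K\sum_{t=1}^Ks_t\gamma_{t,\ell}\Big|\le\eta\quad(\ell\in\mathcal N),\tag{3.7b}$$
$$\operatorname{dist}\big(\Theta_1(\beta_{k-K}),\pi\mathbb Z\big)\le K\varepsilon_k/12.\tag{3.7c}$$
These conditions concern the borderline only, not the solution.

We write $z_\ell=z^k_\ell(\beta_k)$ and $E=E_{\beta_k}$ for the values at the start of the window, and $z_\ell^+,E^+$ for the values at the start of the next. We also put $h=K\varepsilon_k$ and $Z=(E-|z_1|^2)^{1/2}$.

**Lemma 3.2.** *If $\eta$ is small enough, then for all large $k$ and $r\ge k^{1/3}$, every window at $k$ satisfies*
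$$E^+\le E+2h\big(|z_1|^2+0.58Z^2+10^{-3}E\big).$$

*Proof.* Normalize $E=1$. By (1.2) the window has between $(K-1)r$ and $(K+1)r$ rows. Throughout it, (2.7) and Lemma 3.1 give, for fixed $\ell$,
$$E_m=1+o(1),\qquad z_\ell(m)=e^{\mathrm i\Theta_\ell(m)}z_\ell+o(1).\tag{3.8}$$
Also, $e^{2\mathrm i\Theta_\ell(m-1)}-e^{2\mathrm i\Theta_\ell(m)}=2\mathrm i\rho_\ell\Omega_k(e^{2\mathrm i\Theta_\ell(m)}+o(1))$. Summing over the window and using $r\Omega_k\ge1$, we get for large $k$
$$\Big|\sum_me^{2\mathrm i\Theta_\ell(m)}\Big|\le2r.\tag{3.9}$$

By (2.7),
$$E_{m-1}-E_m=\frac2r\sum_\ell\frac{x_\ell(m-1)x_\ell(m)}{\xi_\ell}.$$
For fixed $\ell$, the $\ell$th term equals $2\varepsilon_k(r\rho_\ell^2)^{-1}\big(|z_\ell(m)|^2-\operatorname{Re}z_\ell(m)^2+o(1)\big)$ by (3.1) and (3.2). By (3.8) and (3.9), its sum over the window is at most
$$2h\rho_\ell^{-2}\big((1+3/K)|z_\ell|^2+o(1)\big).$$
Here $\rho_\ell^{-2}\le a_1/a_2<0.58$ for $\ell\ge2$.

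For every $\ell$, the $\ell$th term is also at most $|z_\ell(m)|^2/(r(\xi_\ell-\mu_m))$. Fix $\ell_0$ with $a_{\ell_0}>2a_2$. By (3.2), for large $k$ this bound is at most $2\varepsilon_kr^{-1}\cdot0.58|z_\ell(m)|^2$ for all $\ell>\ell_0$. By (3.8), $\sum_{\ell>\ell_0}|z_\ell(m)|^2$ changes by $o(1)$ over the window. Adding the contributions and using $1/K\le\eta$ proves the lemma. ∎

**Lemma 3.3.** *If $\eta$ is small enough, then for all large $k$ every resonant window at $k$ satisfies*
$$\pm z_1^+=z_1+h(\bar z_1+\mathrm i\delta z_1+\chi),$$
*where $\delta$ is real, $|\delta|\le1/12$, and $|\chi|\le0.11Z+10^{-3}E^{1/2}$.*

*Proof.* Normalize $E=1$ and follow $e^{-\mathrm i\Theta_1(m)}z_1(m)$ through the window. By (3.3) and (3.8), each row adds $\varepsilon_kr^{-1}(z_1-e^{-2\mathrm i\Theta_1(m)}\bar z_1+o(1))$. By (3.9), the rows together add $hz_1$, with an error of at most $h(3/K+o(1))$.

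By (3.4), the $t$th corner adds
$$\varepsilon_k\Big(\bar\gamma_{t,1}^{\,2}\bar z_1-z_1+\bar\gamma_{t,1}\sum_{\ell\ge2}\kappa_\ell B_\ell z_\ell(\beta_{k-t})+o(1)\Big).$$
Replace $\bar\gamma_{t,1}$ by $s_t$, drop the modes $\ell>L$, and apply (3.8) to the others. The corners together then add
$$h\Big(\bar z_1-z_1+\sum_{\ell=2}^L\kappa_\ell B_\ell\Big[z_\ell\,\frac1K\sum_{t=1}^Ks_t\gamma_{t,\ell}\Big]\Big),$$
with an error of at most $h(C\eta+o(1))$. In the sum over $\ell$, the modes in $\mathcal N$ contribute at most $C\eta$ by (3.7b). The remaining modes contribute at most $0.11Z$ by (3.5).

Finally, (3.7c) gives $e^{\mathrm i\Theta_1(\beta_{k-K})}=\pm(1+\mathrm i\delta h+O(h^2))$. The constants $C$ are independent of $\eta$, $L$, and $K$, so a small $\eta$ suffices. ∎

From now on $\eta$, $L$, and $K$ are fixed. To obtain growth over many windows we use an indefinite quadratic form, in the manner of Chetaev [2].

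**Theorem 3.4 (growth over a resonant window).** *Let $\Psi=\operatorname{Re}z_1^2-\frac12E$. For all large $k$, every resonant window at $k$ satisfies $\Psi^+\ge(1+1.9h)\Psi$.*

*Proof.* Write $z_1=X+\mathrm iY$, so that $\Psi=\frac12X^2-\frac32Y^2-\frac12Z^2$. Lemmas 3.2 and 3.3 give
$$\frac{\Psi^+-\Psi}{2h}\ge\tfrac12|z_1|^2-\tfrac16|XY|-0.11|z_1|Z-0.29Z^2-(0.0015+O(h))E.$$
We use
$$\tfrac16|XY|\le0.004X^2+1.8Y^2,\qquad0.11|z_1|Z\le0.017|z_1|^2+0.18Z^2.$$
Subtracting $0.95\Psi$ from the right-hand side then leaves at least
$$0.004X^2+0.108Y^2+0.005Z^2-(0.0015+O(h))E.$$
This is nonnegative for large $k$, since $E=X^2+Y^2+Z^2$. ∎

**Corollary 3.5.** *There is an absolute constant $k_0$ with the following property. Suppose that $k_1>k_2\ge k_0$, that $M\ge\beta_{k_1}+2k_1$, and that the blocks $k_2<k\le k_1$ are partitioned into resonant windows. Then there is an entry $(m_1,n_1)$, with $m_1=\beta_{k_1}$, $k_1<n_1\le2k_1$, and $m_1+n_1$ even, whose local error is amplified by at least*
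$$m_1^{-C}\exp\Big(0.945\sum_{k_2<k\le k_1}\varepsilon_k\Big).$$

*Proof.* Let $\phi=\phi_{k_1,1}$. Commit local errors in row $m_1$ so that $v_{m_1}(n)=\sqrt2\,\phi(n)$ for $k_1<n\le2k_1$ with $m_1+n$ even, and $v_{m_1}(n)=0$ otherwise. Since $v_{m_1+1}=0$, we have $z_1=E=\|v_{m_1}\|^2$.

This number tends to $1$ as $k_1\to\infty$. Indeed, each parity carries half of $\|\phi\|^2$ because $\phi\perp\tilde\phi$, and $\phi(k_1)^2=O(1/k_1)$. Furthermore, let $t_n$ be the norm of $\phi$ restricted to $[n,\infty)$. The eigenvalue equation and $\|A_n\|\le1/n$ give $t_{n+1}\le(\xi_{k_1,1}/n)t_n$, so $t_{2k_1}\to0$.

Thus initially $\Psi\ge\frac13$. By Theorem 3.4, at the end of the last window
$$\tfrac12E\ge\Psi\ge\tfrac13\exp\Big(1.89\sum_{k_2<k\le k_1}\varepsilon_k\Big).$$
All indices involved are at most $3m_1$. Hence returning to entrywise errors, and selecting one of the local errors by linearity, costs a factor $m_1^C$. ∎

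## 4. Examples of superpolynomial growth

We first show that straight borderlines contain long runs of resonant windows (section 4.1) and that an ordinary kernel is affected (section 4.2). We then construct a nearly extremal admissible borderline (section 4.3) and discuss other sweeps (section 4.4).

### 4.1. Straight borderlines

**Theorem 4.1 (lower bound for straight borderlines).** *For all $M\ge2$, all real $r\ge2$, and every straight borderline, (1.3) holds.*

*Proof.* Let $\mathcal Q$ be the set of integers $q\ge1$ such that $|1-e^{\mathrm i\pi q(\rho_\ell-1)}|>d/2$ for all $\ell\in\mathcal N$. It contains $1$. It has bounded gaps, because an orbit of a torus rotation returns with bounded gaps to any open set that it meets. We take $q\in\mathcal Q$ and look for blocks that last $q$ half-periods. Asymptotic statements now refer to $r/q^2\to\infty$.

Let $b$ be the offset of the borderline, so that $|b|\le2r$ by (1.2). For real $k$ put
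$$H(k)=\Omega_k(r-2b\varepsilon_k).$$
As $k\to\infty$, we have $H(k)\sim r\Omega_k$ and $H'(k)\sim-H(k)/(3k)$. The equation $H(k)=\pi q$ thus has a root
$$k_*\sim2a_1^{3/2}\Big(\frac r{\pi q}\Big)^3=0.2306\ldots\,(r/q)^3,\tag{4.1}$$
and $qk_*^{-1/3}\to0$. Write $\varepsilon_*=\varepsilon_{k_*}$. Let $I$ be the interval around $k_*$ on which $|H-\pi q|\le\varepsilon_*/13$. Its length is asymptotic to $6k_*\varepsilon_*/(13\pi q)$, which tends to infinity and is $o(k_*)$.

We claim that the window at any integer $k\in I$ is resonant. By (4.1), $r\ge k^{1/3}$. Each block has $r+O(1)$ rows, so (3.2) gives
$$\Theta_\ell(\beta_{k-t})=\pi q\rho_\ell t+O(qk^{-1/3}),\qquad\ell\le L,\quad t\le K.$$
With $s_t=(-1)^{qt}$, condition (3.7a) follows. Summing a geometric series bounds the mean in (3.7b) by $4/(Kd)+o(1)$, which is at most $\eta$ by (3.6).

For (3.7c) we need the next term in (3.2). The mean of $j-\frac12-\mu_m$ over block $j$ is $-b/r+O(1/r)$. The window has $Kr+\vartheta$ rows with $|\vartheta|\le2$, and $\Omega_j/\Omega_k=1+O(1/k)$ within it. Hence
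$$\Theta_1(\beta_{k-K})=KH(k)+\vartheta\Omega_k+O(qk^{-2/3}).$$
This differs from $K\pi q$ by at most $(K/13+30+o(1))\varepsilon_k\le K\varepsilon_k/12$, which proves the claim.

We can therefore cover all but $O(1)$ of the blocks in $I$ by consecutive resonant windows. Since $k\varepsilon_k^2=1/(8a_1^{3/2}\Omega_k)$, the sum of $\varepsilon_k$ over these blocks is asymptotic to
$$\frac{6k_*\varepsilon_*^2}{13\pi q}\sim\frac{3}{52\pi^2a_1^{3/2}}\,\frac r{q^2}=0.001635\ldots\,\frac r{q^2}.$$
If $M\ge r^4/q^3$, then Corollary 3.5 applies by (4.1). For large $r/q^2$ it gives an entry whose local error is amplified by at least
$$r^{-C}\exp\big(r/(650q^2)\big).\tag{4.2}$$

Finally, take the least $q\in\mathcal Q$ with $q^3\ge r^4/M$. Because $\mathcal Q$ has bounded gaps, $r/q^2\ge c\min\{r,M^{2/3}r^{-5/3}\}$. If this minimum is large, (4.2) gives (1.3). If it is bounded, (1.3) follows from $G\ge1$ on enlarging $C$. ∎

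In particular, for any fixed $\alpha<2/5$, the growth factor exceeds every power of $M$ when $r/\log M\to\infty$ and $r\le M^\alpha$.

### 4.2. A cosine kernel

Rounding errors are relative, so a large growth factor would be harmless if the sensitive entries were always tiny. The next theorem shows that they are not.

**Theorem 4.2 (one rounding error).** *Let $r$ be sufficiently large, let $M\ge r^4$, and let the borderline be straight. There are $\tau\in(0,r^3]$ and an entry $(m,n)$ with the following property. If $f_M$ is the Legendre series of $\cos\tau x$ on $[-(r+1),r+1]$ truncated at degree $M$, then $\|f_M\|_\infty\le2$, and the single local error $uR_{m,n}$ changes some entry of the computed matrix by at least $|u|\,e^{r/700}$.*

*Proof.* Take $q=1$ above, and let $(m,n)$ be the entry that satisfies (4.2). Then $m=\beta_{k_1}$, $n\le2k_1$, $m+n$ is even, and $k_1\sim k_*$. Let $\mathsf j_l$ be the spherical Bessel functions. The expansion $e^{\mathrm isx}=\sum_l(2l+1)\mathrm i^l\mathsf j_l(s)P_l(x)$ shows that the $(m,n)$ entry for the kernel $\cos\tau x$ is
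$$2(2m+1)\,\mathrm i^{m-n}\,\mathsf j_m(r\tau)\,\mathsf j_n(\tau).\tag{4.3}$$

The function $y(s)=s\,\mathsf j_l(s)$ solves $y''+Vy=0$ with $V=1-l(l+1)/s^2$. Consider the range where $V\ge\frac12$. There $y^2+y'^2/V$ decreases to $1$, so $|y|\ge1$ at each critical point. By Sturm comparison, every interval of length $9$ contains a critical point, and $|y|\ge\cos1>\frac12$ on the unit interval that follows it.

Apply this with $l=n$ to find a unit interval in $[3k_1,3k_1+10]$ on which $|\tau\mathsf j_n(\tau)|\ge\frac12$. Then apply it with $l=m$ and $s=r\tau$ to find a point of that interval with $|r\tau\,\mathsf j_m(r\tau)|\ge1$. For this $\tau$, (4.1) gives $(r+1)\tau\le0.7r^4$, and (4.3) has modulus at least $2r^{-7}$.

Since $|\mathsf j_l(s)|\le s^l/(2l+1)!!\le(es/(2l))^l$, the truncation error satisfies
$$\|f_M-\cos\tau x\|_\infty\le\sum_{l>M}(2l+1)\,0.96^l.$$
It changes the $(m,n)$ entry by at most $2(2m+1)$ times this amount. For large $r$ we thus have $\|f_M\|_\infty\le2$ and $|R_{m,n}|\ge r^{-7}$, and (4.2) completes the proof. ∎

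The standard model of floating-point arithmetic with unit roundoff $|u|$ permits this local error. The bound also needs no alignment of signs. If all local errors are uncorrelated, with mean zero and standard deviation at least $|uR_{m,n}|$ at each entry, their contributions to the variance add. Some entry then has root-mean-square error at least $|u|e^{r/700}$.

### 4.3. The worst admissible borderline

A straight borderline drifts out of resonance as $k$ changes. Condition (1.2) leaves enough room to keep almost every window resonant.

**Theorem 4.3 (nearly matching bounds).** *There is an absolute constant $C_0$ such that (1.4) holds whenever $r\ge C_0M^{1/4}$.*

*Proof.* Put $N=M/r$, so that $r\ge C_0^{4/3}N^{1/3}$. For bounded $N$, the claim follows from $G\ge1$ and Theorem 2.4. We may thus assume that $N$ is large, and then
$$\sum_{k\le N}\varepsilon_k\sim\frac{3\cdot2^{1/3}}{8a_1}N^{2/3}=0.20207\ldots\,N^{2/3}.\tag{4.4}$$

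For the upper bound, note that only blocks $k\le N+2$ occur. By Lemma 3.2, a window at a large $k$ multiplies the energy by at most $\exp(2.002K\varepsilon_k)$. All but a bounded number of blocks can be grouped into such windows. The others contribute a bounded factor by (2.6) and (2.7). Using this and (4.4) in the proof of Theorem 2.4, on each parity class, gives the upper bound.

For the lower bound, let $k_1=\lfloor(M-1)/(r+2)\rfloor\sim N$ and start from $\beta_n=\lceil rn\rceil$. We redefine $\beta_{k_1-1},\beta_{k_1-2},\dots$ in turn, window by window, down to a large absolute constant $k_2$. We keep $|\beta_n-rn|\le r/4$, so the borderline stays increasing and admissible. Fix an integer $g\ge8\sqrt L/(d\eta)$.

Suppose that we are choosing $\beta_{k-t}$ in the window at $k$. Extend block $k-t+1$ provisionally through the rows $m$ with $|m-r(k-t)|\le r/4$. Over these rows $\Theta_1$ advances in steps of $(1+o(1))\Omega_k$. If $C_0$ is large, it crosses $g$ consecutive multiples $p\pi$. For each of them, take as a candidate the first row reached with $\Theta_1\ge p\pi$, and attach to it the sign $(-1)^p$ and the vector
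$$w_p=\big((-1)^pe^{\mathrm i\Theta_\ell(m)}\big)_{\ell\in\mathcal N}.$$
Every candidate has $|\Theta_1-p\pi|\le2\Omega_k<30\varepsilon_k$. So (3.7a) and (3.7c) hold whichever candidates are chosen.

From one candidate to the next, the $\ell$th component of $w_p$ is multiplied by $e^{\mathrm i\pi(\rho_\ell-1)}+o(1)$. The mean of the $g$ vectors therefore has norm at most $2\sqrt L/(gd)+o(1)\le\eta/2$. Let $U_{t-1}$ be the sum of the vectors already chosen in this window. Some candidate satisfies $\operatorname{Re}\langle U_{t-1},w_p\rangle\le\frac\eta2\|U_{t-1}\|$, and we choose it. Then
$$\|U_t\|^2\le(\|U_{t-1}\|+\eta/2)^2+L.$$
By induction, $\|U_t\|\le\eta t/2+\sqrt{Lt}$. By (3.6), $\|U_K\|\le\eta K$, which gives (3.7b).

All these windows are thus resonant. Corollary 3.5 and (4.4) give the lower bound, since $0.945\cdot0.202>0.19$. ∎

At $r=C_0M^{1/4}$, the multiplier test therefore admits a borderline with $G=\exp(\Theta(\sqrt M))$.

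### 4.4. Other sweeps

The region $m<\beta_n$ could also be swept downward, which is among the strategies considered in [7]. This does not remove the growth. Let $w_m$ be the scaled error rows of a downward sweep with borderline $\beta$. Let $v_m$ solve (2.4) with the borderline $\beta_n-1$. Then $v_m$ is supported where the recurrence for $w_{m+1}$ is used, and $w_m$ is supported where the recurrence for $v_{m-1}$ is used. Hence
$$\langle w_{m+1},v_m\rangle-\langle w_m,v_{m+1}\rangle$$
is conserved between the two source rows. In the scaled variables, the upward amplification from $(m_1,n_1)$ to $(m_0,n_0)$ thus equals the downward amplification from $(m_0+1,n_0)$ to $(m_1+1,n_1)$. For $r\ge3$ the borderline $\lceil rn\rceil-1$ is straight, so (4.2) and (1.3) also hold for the downward sweep with $\beta_n=\lceil rn\rceil$.

For $r<1$, the algorithm of [7] exchanges the roles of rows and columns. Equation (2.3) is invariant under $(m,n,r)\mapsto(n,m,1/r)$. For $r\le\frac12$, Theorems 2.4, 4.1, and 4.3 therefore hold for the transposed algorithm with $1/r$ in place of $r$, up to powers of $M$.

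## 5. Conclusion

We have shown that the two-sweep construction of Fredholm convolution matrices has no error bound that is polynomial in $M$ and $r$, although each of its multipliers is at most one. With the borderline of [7], the growth factor reaches $\exp(cM^{1/4})$ at $r=M^{1/4}$. Over all admissible borderlines with $r\ge C_0M^{1/4}$, the logarithm of the worst growth factor is between $0.19$ and $0.21$ times $(M/r)^{2/3}$, up to $O(\log M)$.

The constant in the lower bound for straight borderlines is small, and nothing here conflicts with the accuracy reported in [7] at practical sizes. The results concern the propagation of local errors, not the particular roundings of one implementation. For straight borderlines the upper and lower bounds do not match. We do not know whether $1/4$ is the largest exponent they attain, or whether their growth factor is polynomial in $M$ for each fixed $r$.
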